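# On the first-passage representation of normalized generalized inverse Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The normalized inverse Gaussian prior is obtained by normalizing the first-passage times of a Brownian motion with drift. Each generalized inverse Gaussian law $\mathrm{GIG}(a,b,p)$ with $b>0$ is infinitely divisible, and so also defines a prior by normalization. We show that this prior comes from the passage times of a Lévy process with no positive jumps if and only if $p\le-1/2$. Equivalently, these are exactly the indices for which $\mathrm{GIG}(a,b,p)$ is the law of such a passage time. As a consequence, for $p\le-1/2$ and a non-atomic parameter measure, the posterior is a mixture of priors of the same family, with random masses added to the parameter measure at the observations. This second property fails for $p\ge0$. We do not decide it for $-1/2<p<0$.

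*Key words and phrases:* Bayesian Nonparametrics; Bernstein function; Conjugacy; First-passage time; Generalized inverse Gaussian distribution; Normalized random measure.

## 1 Introduction

### 1.1 Bayesian Nonparametrics and the first-passage construction

A large class of nonparametric priors is obtained by dividing a completely random measure by its total mass [19]. The normalized inverse Gaussian process [15] is among its best understood members. A stick-breaking representation for it was found by Favaro, Lijoi and Prünster [6], and further ones are discussed in [5, 10].

This prior can also be read off a Brownian path, by a construction that makes sense more generally. Let $Y$ be a Lévy process with no positive jumps, started at $0$, whose running maximum $S_t$ tends to infinity. The passage times $\tau_x=\inf\{t:Y_t>x\}$ form a subordinator, whose jumps are the lengths of the excursions of $Y$ below $S$. For $c>0$ put

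$$P(B)=\frac1{\tau_c}\int_0^{\tau_c}\mathbb 1_B(S_t)\,\mathrm dt,\qquad B\subset[0,c]. \tag{1}$$

This random probability measure has distribution function $\tau_x/\tau_c$. When $Y$ is a Brownian motion with positive drift, it is a normalized inverse Gaussian process.

The representation in [6] brings in the generalized inverse Gaussian laws $\mathrm{GIG}(a,b,p)$, with density proportional to

$$x^{p-1}\exp\{-(ax+b/x)/2\},\qquad x>0.$$

Its $i$th stick-breaking weight is $X_i/(X_i+Z_i)$, where $Z_i$ is $1/2$-stable and $X_i$, given the earlier weights, is generalized inverse Gaussian of index $p=-i/2$. The first weight is thus built from two Brownian passage times. This suggests two questions. Are the later $X_i$ also passage times of Lévy processes? And which generalized inverse Gaussian laws, once normalized, give priors of the form (1)?

### 1.2 Earlier work and motivation

Generalized inverse Gaussian laws are infinitely divisible [2, 8], and indeed generalized gamma convolutions [9]. For $p\le0$ they are hitting-time laws of one-dimensional diffusions [1]. Apart from the Brownian case, those diffusions are not spatially homogeneous, and their hitting times do not form subordinators.

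Being the passage time of a Lévy process with no positive jumps is much stronger than infinite divisibility: the *inverse function* of the Laplace exponent must also have Lévy–Khintchine form. This relation underlies the reciprocity of exponential families in [14] and the constructions in [4], where one starts from an explicit $Y$ and computes the law of $\tau_x$. Here the law is prescribed and $Y$ has to be found. Pakes [16] examined whether generalized inverse Gaussian laws can occur in this way. To our knowledge the question was not fully resolved, there or since.

We settle it for every index. The necessity of our condition is elementary, and we claim no novelty for it. The contribution is its sufficiency, which rests on a complete monotonicity property of Bessel quotients (Lemma 2.3).

The answer has a statistical consequence. The Dirichlet process is the only conjugate homogeneous normalized random measure with independent increments [11]. The usual way to obtain a class closed under sampling is to admit additional fixed jumps with laws of their own [12, 13]. For the priors we identify, these jumps can be absorbed into the parameter measure.

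### 1.3 The first-passage representation of the normalized generalized inverse Gaussian process

Throughout, $b>0$, and either $a>0$ and $p\in\mathbb R$, or $a=0$ and $p<0$. For $X\sim\mathrm{GIG}(a,b,p)$ write

$$\psi(u)=-\log\mathbb E(e^{-uX})=\int_0^\infty(1-e^{-us})\,\rho(\mathrm ds),\qquad \Psi=\psi^{-1}.$$

Let $\alpha$ be a finite non-null measure on a Polish space $\mathbb X$, possibly with atoms. Let $\mu$ be the completely random measure with $\mathbb E\{e^{-u\mu(B)}\}=e^{-\alpha(B)\psi(u)}$. We call $\mu/\mu(\mathbb X)$ a *normalized generalized inverse Gaussian process* and denote its law by $\mathrm{NGIG}(a,b,p;\alpha)$.

If $\alpha(B)=\alpha(B^c)=1$, the probability it gives to $B$ has a normalized generalized inverse Gaussian distribution in the sense of [6]. For $p=-1/2$ and $a>0$ one recovers the normalized inverse Gaussian process with parameter measure $(ab)^{1/2}\alpha$.

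**Proposition 1.1** *Fix $c>0$ and let $\ell_c$ be Lebesgue measure on $[0,c]$. The following are equivalent.*

*(i) $p\le-1/2$.*

*(ii) There is a Lévy process $Y$ with no positive jumps such that $\tau_1\sim\mathrm{GIG}(a,b,p)$.*

*(iii) $\mathrm{NGIG}(a,b,p;\ell_c)$ is the law of a random probability measure of the form (1).*

*In this case the process in (ii) is unique in law and serves in (iii) for every $c$. It satisfies*

$$\log\mathbb E(e^{sY_1})=\Psi(s)=\frac{s}{\mathbb E(X)}+\frac{s^2}{2b}+\int_0^\infty(e^{-sx}-1+sx)\,\Pi(\mathrm dx), \tag{2}$$

*with $1/\infty=0$. Here $\Pi=0$ if $p=-1/2$, and in general*

$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_0^\varepsilon x^2\,\Pi(\mathrm dx)=\frac{-p-1/2}{b}. \tag{3}$$

The indices $-1/2,-1,-3/2,\dots$ of the stick-breaking weights in [6] therefore start exactly at the boundary of the admissible range. Given its predecessors, each weight has the form $\tau_1/(\tau_1+\tau_1')$ for two independent Lévy processes with unit Gaussian coefficient, the second being a standard Brownian motion.

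For the posterior, let $\alpha$ be non-atomic with total mass $c$. Suppose that a sample of size $n$ from $P\sim\mathrm{NGIG}(a,b,p;\alpha)$ shows distinct values $x_1^*,\dots,x_k^*$ with frequencies $n_1,\dots,n_k$. Put $\varphi_j(u)=\int_0^\infty s^je^{-us}\rho(\mathrm ds)$, and let $U_n$ have density proportional to

$$u^{n-1}e^{-c\psi(u)}\prod_{j=1}^k\varphi_{n_j}(u),\qquad u>0. \tag{4}$$

**Proposition 1.2** *Let $\alpha$ be non-atomic.*

*(i) If $p\le-1/2$, there are nonnegative random variables $W_1,\dots,W_k$, independent given $U_n$, such that*

$$\mathbb E(e^{-sW_j}\mid U_n=u)=\frac{\varphi_{n_j}[\Psi\{\psi(u)+s\}]}{\varphi_{n_j}(u)}. \tag{5}$$

*The posterior law of $P$ is the mixture over $(U_n,W_1,\dots,W_k)$ of*

$$\mathrm{NGIG}\Big(a+2U_n,\ b,\ p;\ \alpha+\sum_{j=1}^kW_j\,\delta_{x_j^*}\Big).$$

*(ii) If $p\ge0$, the posterior given one observation $x$ is not a mixture of the laws $\mathrm{NGIG}(a',b,p;\alpha+w\delta_x)$, $a'>0$, $w\ge0$.*

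Both propositions are proved in Section 2.

## 2 Background, auxiliary results and proofs

### 2.1 Bernstein functions and passage times

A smooth function $f$ on a half-line $(x_0,\infty)$ is *completely monotone* if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. This class is closed under sums, products, finite pointwise limits and convergent integrals with respect to a parameter. Hence it is also closed under $f\mapsto e^f$.

A *Bernstein function* is a nonnegative function on $(0,\infty)$ with completely monotone derivative. Compositions of Bernstein functions are Bernstein, and the reciprocal of a positive Bernstein function is completely monotone. See [21] for these facts.

**Lemma 2.1** *Statement (ii) of Proposition 1.1 holds if and only if $\Psi'$ is a Bernstein function. The process $Y$ then satisfies $\log\mathbb E(e^{sY_1})=\Psi(s)$.*

*Proof.* Let $Y$ have no positive jumps and not be nonincreasing, and put $\Psi_Y(s)=\log\mathbb E(e^{sY_1})$. By [3, Theorem VII.1], $(\tau_x)$ is a possibly killed subordinator whose Laplace exponent is the right inverse of $\Psi_Y$. Thus (ii) holds exactly when $\Psi=\Psi_Y$ for some such $Y$.

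In that case $\Psi'>0$, and $\Psi''(s)=\sigma^2+\int x^2e^{-sx}\Pi(\mathrm dx)$ is completely monotone. Conversely, a Bernstein function $\Psi'$ has the form

$$\Psi'(s)=m+\sigma^2s+\int_0^\infty(1-e^{-sx})\,\eta(\mathrm dx),\qquad m\ge0,\quad\int(1\wedge x)\,\eta(\mathrm dx)<\infty.$$

Integration from $0$ gives the Lévy–Khintchine formula with $\Pi(\mathrm dx)=\eta(\mathrm dx)/x$. $\square$

We also need the following standard observation.

**Lemma 2.2** *If $h$ is completely monotone on $(0,\infty)$ and $q:(0,\infty)\to(0,\infty)$ solves $q'=h\circ q$, then $q$ is a Bernstein function.*

*Proof.* The operator $\mathcal Df=-hf'$ preserves complete monotonicity, and $(-1)^nq^{(n+1)}=(\mathcal D^nh)\circ q$. $\square$

### 2.2 The normalized generalized inverse Gaussian process

Set

$$\nu=-p,\qquad\kappa=\nu-\tfrac12,\qquad\lambda=\kappa(\kappa+1)=\nu^2-\tfrac14.$$

We use the following properties of the modified Bessel function $K_\nu$, all found in [22]. First, $(z^\nu K_\nu)'=-z^\nu K_{\nu-1}$ and $(z^{1-\nu}K_{\nu-1})'=-z^{1-\nu}K_\nu$. Second, as $z\to0$ with bounded argument, $K_\nu(z)$ is asymptotic to a positive multiple of $z^{-|\nu|}$, or to $-\log z$ if $\nu=0$. Third, as $z\to\infty$ in $|\arg z|\le\pi$,

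$$K_\nu(z)=\Big(\frac\pi{2z}\Big)^{1/2}e^{-z}\Big\{1+\frac{4\nu^2-1}{8z}+O(z^{-2})\Big\}. \tag{6}$$

For $z>0$ define

$$y(z)=-\log\{z^\nu K_\nu(z)\},\qquad Q(z)=zy'(z)=\frac{zK_{\nu-1}(z)}{K_\nu(z)}>0.$$

The differentiation formulae give the Riccati equation

$$zQ'=Q^2+2\nu Q-z^2. \tag{7}$$

The function $y$ increases from $y_*$ to $\infty$. If $\nu\le0$, then $y_*=-\infty$. If $\nu>0$, then $y_*$ is finite and $Q(0+)=0$. Define the real-analytic function $A$ on $(y_*,\infty)$ by $A\{y(z)\}=z^2/2$, so that

$$A'\{y(z)\}=z^2/Q(z). \tag{8}$$

The Laplace transform of $X$ at $u$ is proportional to $z^\nu K_\nu(z)$, with $z=\{b(a+2u)\}^{1/2}$. Put $y_0=y\{(ab)^{1/2}\}$, read as $y_*$ when $a=0$. Then

$$\psi(u)=y[\{b(a+2u)\}^{1/2}]-y_0,\qquad\Psi'(s)=A'(y_0+s)/b. \tag{9}$$

In particular, replacing $a$ by $a+2u$ turns $\psi$ into $\psi_u(v)=\psi(u+v)-\psi(u)$, and turns $\rho(\mathrm ds)$ into $e^{-us}\rho(\mathrm ds)$.

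By (6) and Cauchy's estimates, $y'=1-\kappa/z+O(z^{-2})$ and $y''=\kappa/z^2+O(z^{-3})$. Hence $y(z)\sim z$, $Q(z)\sim z$ and

$$A''\{y(z)\}=\frac1{(y')^2}-\frac{zy''}{(y')^3}=1+\frac\kappa z+O(z^{-2}),\qquad z\to\infty. \tag{10}$$

Finally, normalization loses no information. Since $\psi(u)\sim(2bu)^{1/2}$ as $u\to\infty$, the Tauberian and monotone density theorems give $\rho(\varepsilon,\infty)\sim(2b/\pi)^{1/2}\varepsilon^{-1/2}$ as $\varepsilon\downarrow0$. Let $\alpha$ be the sum of a non-atomic measure of mass $c$ and finitely many atoms, and let $P=\mu/\mu(\mathbb X)$. The strong law for Poisson processes yields, almost surely,

$$D(P):=\lim_{\varepsilon\downarrow0}\varepsilon^{1/2}\,\#\{x:P(\{x\})>\varepsilon\}=c\,(2b/\pi)^{1/2}\mu(\mathbb X)^{-1/2}. \tag{11}$$

So $\mu$ is a measurable function of $P$, and this function depends only on $b$ and $c$.

### 2.3 A completely monotone relation between Bessel quotients

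The main step is to take the quotient $Q$ itself as the independent variable.

**Lemma 2.3** *Let $\nu\ge1/2$. There is a completely monotone function $\gamma$ on $(0,\infty)$ such that, for every $z>0$,*

$$\frac{zQ'(z)}{Q(z)}=1+\gamma\{Q(z)\},\qquad\frac{z^2}{Q(z)}=Q(z)+2\kappa-\gamma\{Q(z)\}. \tag{12}$$

*Proof.* Here $\kappa\ge0$ and $\lambda\ge0$. The function $Q$ is positive and continuous, with limits $0$ and $\infty$ at the ends of $(0,\infty)$. Hence $Q+\kappa$ has range $(\kappa,\infty)$.

*Step 1: an autonomous system.* Given $x>\kappa$, choose any $z$ with $Q(z)+\kappa=x$. For $t\ge0$ put

$$M(t)=Q(ze^t)+\kappa,\qquad N(t)=z^2e^{2t}+\lambda-M(t)^2.$$

Equation (7) gives the first of the following equations, and differentiating $N$ then gives the second:

$$M'=M-N,\qquad N'=2(1+M)N-2\lambda. \tag{13}$$

As $t\to\infty$ we have $M(t)\sim ze^t$ and $N(t)=O(e^{2t})$. Therefore $N(t)\exp\{-2\int_0^t(1+M)\}\to0$. Integrating the first equation from $0$ and the second from infinity, we obtain

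$$M(t)=xe^t-\int_0^te^{t-v}N(v)\,\mathrm dv, \tag{14}$$

$$N(t)=2\lambda\int_t^\infty\exp\Big[-2\int_t^s\{1+M(r)\}\,\mathrm dr\Big]\mathrm ds. \tag{15}$$

Since $M>0$, it follows that $0\le N\le\lambda$.

*Step 2: a monotone iteration.* Start from $N_0=0$. Define $M_j(t;x)$ by inserting $N_j$ in the right side of (14), and $N_{j+1}(t;x)$ by inserting $M_j$ in the right side of (15). The iterates depend on $x$ but not on the choice of $z$. Both operations reverse order, the second because $\lambda\ge0$. Induction therefore gives

$$0\le N_j\le N_{j+1}\le N,\qquad M_j\ge M_{j+1}\ge M>0.$$

In particular, all the integrals converge.

We claim that $x\mapsto N_j(t;x)$ is completely monotone on $(\kappa,\infty)$ for all $j$ and $t$. This is clear for $j=0$. The integrand defining $N_{j+1}(t;x)$ equals

$$e^{-2(s-t)}\,\exp\{-2x(e^s-e^t)\}\,\exp\Big\{2\int_t^s\!\!\int_0^re^{r-v}N_j(v;x)\,\mathrm dv\,\mathrm dr\Big\}.$$

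If the claim holds for $j$, each factor is completely monotone in $x$. Integration over $s\ge t$ proves the claim for $j+1$.

The limit $N_\infty(t;x)=\lim_jN_j(t;x)$ is thus completely monotone in $x$. Put $M_\infty=\lim_jM_j\ge M$. By monotone convergence, $(M_\infty,N_\infty)$ satisfies (14) and (15). It is consequently a continuously differentiable solution of (13), with $M_\infty(0;x)=x$.

*Step 3: identification of the limit.* Along any solution of (13), the quantity $Z=M^2+N-\lambda$ satisfies $Z'=2Z$. Apply this to both solutions and subtract:

$$\{N_\infty(0;x)-N(0)\}e^{2t}=M_\infty(t;x)^2-M(t)^2+N_\infty(t;x)-N(t)\ge-\lambda.$$

Letting $t\to\infty$ gives $N_\infty(0;x)\ge N(0)$. The reverse inequality follows from Step 2. So the completely monotone function $H(x)=N_\infty(0;x)$ satisfies

$$z^2+\lambda-\{Q(z)+\kappa\}^2=H\{Q(z)+\kappa\}\qquad\text{for every }z>0. \tag{16}$$

*Step 4: conclusion.* Letting $z\downarrow0$ in (16) gives $H(\kappa+)=\lambda-\kappa^2=\kappa$. Hence $\beta(v)=\kappa-H(v+\kappa)$ is a Bernstein function with $\beta(0+)=0$, and

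$$\gamma(v)=\frac{\beta(v)}v=\int_0^1\beta'(tv)\,\mathrm dt$$

is completely monotone. Equation (16) now reads $z^2=Q^2+2\kappa Q-\beta(Q)$. Substitution in (7) gives $zQ'=Q+\beta(Q)$. Dividing both identities by $Q$ proves (12). $\square$

### 2.4 Proof of Proposition 1.1

*(i) implies (ii).* Since $\nu\ge1/2$, the number $y_*$ is finite. Define $q:(0,\infty)\to(0,\infty)$ by $q\{y(z)-y_*\}=Q(z)$. As $y'=Q/z$, the first identity in (12) says that $q'=1+\gamma\circ q$. By Lemma 2.2, $q$ is a Bernstein function.

Next let $L(v)=v+2\kappa-\gamma(v)$. Its derivative $1-\gamma'$ is completely monotone. It is positive by the second identity in (12), because $Q$ has range $(0,\infty)$. So $L$ is a Bernstein function too. By (8) and (9),

$$\Psi'(s)=b^{-1}L\{q(y_0-y_*+s)\}.$$

Since $y_0\ge y_*$, this is a Bernstein function, and Lemma 2.1 applies.

*(ii) implies (i).* By Lemma 2.1, $\Psi''$ is nonincreasing. By (9) and (10), it tends to $1/b$ at infinity. If $\kappa<0$, then (10) shows that it is eventually smaller than $1/b$, which is impossible. Thus $\kappa\ge0$, that is, $p\le-1/2$.

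*(ii) implies (iii).* The subordinator $(\tau_x)$ has exponent $\psi$, and (1) has distribution function $\tau_x/\tau_c$. This holds for every $c$.

*(iii) implies (ii).* Let $\tilde\rho$ be the Lévy measure of the passage subordinator in (iii). It is infinite, because $P$ has infinitely many atoms. The number of jumps larger than $\delta$ on $[0,c]$ is therefore almost surely asymptotic to $c\tilde\rho(\delta,\infty)$ as $\delta\downarrow0$. By (11), $D(P)$ exists and lies in $(0,\infty)$. Hence

$$D(P)\,\tau_c^{1/2}=\lim_{\delta\downarrow0}c\,\delta^{1/2}\tilde\rho(\delta,\infty),$$

which is a deterministic positive number.

Comparison with (11) shows that $\tau_c$ has the law of $r\mu([0,c])$ for some constant $r>0$. The passage subordinator thus has exponent $\psi(ru)$, and $(Y_{rt})_{t\ge0}$ satisfies (ii).

*The remaining assertions.* Uniqueness follows from Lemma 2.1. The coefficients in (2) are $\Psi'(0+)=1/\mathbb E(X)$ and $\Psi''(\infty)=1/b$. By (10),

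$$s\int_0^\infty x^2e^{-sx}\,\Pi(\mathrm dx)=s\{\Psi''(s)-1/b\}\longrightarrow\kappa/b,\qquad s\to\infty,$$

and Karamata's Tauberian theorem gives (3). For $p=-1/2$, the difference $y(z)-z$ is constant, so $\Psi$ is quadratic and $\Pi=0$. $\square$

### 2.5 Proof of Proposition 1.2

We use Theorem 1 of [12]. It states that, for non-atomic $\alpha$, the posterior of $\mu$ is a mixture over a variable $U_n$ with density (4). Given $U_n=u$, it is the law of

$$\mu_u+\sum_{j=1}^kJ_j\,\delta_{x_j^*},\qquad\mathbb E(e^{-vJ_j})=\frac{\varphi_{n_j}(u+v)}{\varphi_{n_j}(u)}. \tag{17}$$

Here $\mu_u,J_1,\dots,J_k$ are independent, and $\mu_u$ is completely random with exponent $\psi_u$ and parameter measure $\alpha$.

*Part (i).* Put $f_j=\varphi_j\circ\Psi$. Since $\varphi_1=\psi'$ and $\varphi_{j+1}=-\varphi_j'$, we have

$$f_1=1/\Psi',\qquad f_{j+1}=-f_1f_j'.$$

By Section 2.4, $\Psi'$ is a Bernstein function. So $f_1$ is completely monotone, and by induction so is every $f_j$. By Bernstein's theorem, (5) is the Laplace transform of a probability law on $[0,\infty)$.

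Given $U_n=u$ and the $W_j$, consider the completely random measure with exponent $\psi_u$ and parameter measure $\alpha+\sum_jW_j\delta_{x_j^*}$. It is the sum of $\mu_u$ and independent masses at the $x_j^*$, with Laplace transforms $\exp\{-W_j\psi_u(v)\}$. Averaging over $W_j$ by means of (5) gives $\varphi_{n_j}(u+v)/\varphi_{n_j}(u)$. We have recovered (17), and normalization finishes the proof.

*Part (ii).* Let $\nu\le0$, and suppose that the posterior is such a mixture. Write $a'=a+2u$ with $u>-a/2$, and extend $\psi$ to these values by (9). Let $\Lambda(\mathrm du,\mathrm dw)$ be the mixing law and $\Lambda_0$ the law of $U_1$.

*Step 1: $1/A'$ extends to an entire function.* By (11), the mixture identity also holds for the unnormalized measures. Put $T=\mu(\mathbb X\setminus\{x\})$ and $J=\mu(\{x\})$. At parameter $u$, the law of $T$ is $e^{-ut+c\psi(u)}F(\mathrm dt)$, where $F$ is its prior law. The law $F$ has no atoms, because $\rho$ is infinite.

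Fix $v\ge0$ and compute $\mathbb E(e^{-vJ};T\in\mathrm dt)$ from (17) and from the assumed mixture. For $F$-almost every $t$,

$$\int e^{-ut+c\psi(u)}\,\frac{\psi'(u+v)}{\psi'(u)}\,\Lambda_0(\mathrm du)=\int e^{-ut+c\psi(u)}\,e^{-w\psi_u(v)}\,\Lambda(\mathrm du,\mathrm dw)<\infty.$$

Two Laplace transforms that are finite and equal at uncountably many real points come from the same measure. Taking $v=0$, we see that $\Lambda$ has first marginal $\Lambda_0$. Taking all rational $v$ and using continuity, we find that for $\Lambda_0$-almost every $u$,

$$\frac{\psi'(u+v)}{\psi'(u)}=\int e^{-w\psi_u(v)}\,\Lambda(\mathrm dw\mid u),\qquad v\ge0.$$

By (9), $g=1/A'$ is therefore the Laplace transform of a positive measure on some half-line. Since $y_*=-\infty$, the function $g$ is real-analytic on all of $\mathbb R$. A finite abscissa of convergence of the transform of a positive measure is a singular point [23, Chapter II, Theorem 5b]. Hence the transform converges everywhere, and $g$ extends to an entire function.

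*Step 2: $A$ extends to an entire function without zeros.* Regard all quantities as functions of $y$. By (8), $Q=2Ag$. By (7), $\mathrm dQ/\mathrm dy=Q+2\nu-1/g$. Together with $A'=1/g$, these give

$$A=\frac{1+2(1-\nu)g}{2g(g-g')}.$$

The denominator is positive on $\mathbb R$, so $A$ extends meromorphically to $\mathbb C$. At a zero of $g$ of order $j\ge1$, this formula would give $A'$ a pole of order $2j$, whereas $A'=1/g$ has a pole of order $j$. Thus $g$ has no zeros, and $A$ is entire.

Suppose that $A(y_1)=0$. Join the real axis to $y_1$ by a polygonal path that meets no other zero. Along it, the identity $e^{-y}=z^\nu K_\nu(z)$, with $z=\{2A(y)\}^{1/2}$, continues analytically. At the end of the path $z\to0$ with bounded argument, so $|z^\nu K_\nu(z)|\to\infty$ because $\nu\le0$. Since $e^{-y}$ stays bounded, this is impossible.

*Step 3: contradiction.* We can now write $z=e^{\zeta(y)}$ with $\zeta$ entire and nonconstant. The function $\Phi(t)=e^{\nu t}K_\nu(e^t)$ is entire, and

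$$\Phi\{\zeta(y)\}=e^{-y},\qquad y\in\mathbb C.$$

By a theorem of Pólya [18], if a composition of nonconstant entire functions has finite order, then so has the outer function. But (6) gives $\log|\Phi(t+i\pi)|\sim e^t$ as $t\to+\infty$, so $\Phi$ has infinite order. This contradiction completes the proof. $\square$

## 3 Concluding remarks

Proposition 1.2 is especially simple for a normalized inverse Gaussian prior with parameter measure $cP_0$, where $P_0$ is non-atomic. Take $a=b=1$. Then $\varphi_j\propto(1+\psi)^{1-2j}$, so $W_j$ is gamma with shape $2n_j-1$ and rate $(1+2U_n)^{1/2}$. The posterior is therefore a mixture of normalized inverse Gaussian processes with parameter measure

$$C\,P_0+\sum_{j=1}^kG_j\,\delta_{x_j^*},\qquad G_j\sim\mathrm{Ga}(2n_j-1,1).$$

Here $C,G_1,\dots,G_k$ are independent, and $C$ has density proportional to $(t^2-c^2)^{n-1}t^{k-2n+1}e^{-t}$ on $(c,\infty)$. This parallels the Dirichlet update $cP_0+\sum_jn_j\delta_{x_j^*}$, and it absorbs the gamma jumps that appear in [6, Section 3]. In this special case the underlying identity is known: a tempered stable subordinator at a suitable independent gamma time is gamma distributed [17, Proposition 21]. On a finite space, a version of the update is implicit in the mixture representation of the vertex-reinforced jump process on a star [20].

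The process $Y$ is also explicit for $p=-3/2$, the index of the third stick-breaking weight in [6]. Then $y(z)-y_*=z-\log(1+z)$ and $A'=1+z$. The inverse of $z-\log(1+z)$ is the Bernstein function with unit drift and Lévy density $x^{x-1}e^{-x}/\Gamma(x+1)$, as follows from Kendall's identity for the gamma process; see [4]. Hence (2) holds with

$$\frac1{\mathbb E(X)}=\frac{\omega}{b},\qquad\Pi(\mathrm dx)=\frac{x^{x-2}(\omega e^{-\omega})^x}{b\,\Gamma(x+1)}\,\mathrm dx,\qquad\omega=1+(ab)^{1/2}.$$

Two classical Brownian facts extend through the case $a=0$. The last exit time from the unit ball of a $d$-dimensional Brownian motion started at the origin is $\mathrm{GIG}(0,1,1-d/2)$ [7]. For $d=3$ this is a Brownian passage law. Proposition 1.1 shows that it is a Lévy passage law in every dimension $d\ge3$.

Similarly, Student's $t$ law with $d>0$ degrees of freedom is a normal variance mixture whose unique mixing law is $\mathrm{GIG}(0,d,-d/2)$. It is therefore the law of a Brownian motion at a passage time of an independent Lévy process with no positive jumps exactly when $d\ge1$. The boundary case is the Cauchy exit law of planar Brownian motion from a half-plane.

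Proposition 1.1 covers every index, but Proposition 1.2 leaves out $-1/2<p<0$. The proof of its first part needs only that $1/\Psi'$ be completely monotone, which is weaker than $\Psi'$ being a Bernstein function. We have not determined for which indices in that interval this weaker property holds.

## References

[1] Barndorff-Nielsen, O., Blæsild, P. and Halgreen, C. (1978). First hitting time models for the generalized inverse Gaussian distribution. *Stochastic Process. Appl.* **7**, 49–54.

[2] Barndorff-Nielsen, O. and Halgreen, C. (1977). Infinite divisibility of the hyperbolic and generalized inverse Gaussian distributions. *Z. Wahrsch. Verw. Gebiete* **38**, 309–311.

[3] Bertoin, J. (1996). *Lévy Processes.* Cambridge University Press, Cambridge.

[4] Burridge, J., Kuznetsov, A., Kwaśnicki, M. and Kyprianou, A. E. (2014). New families of subordinators with explicit transition probability semigroup. *Stochastic Process. Appl.* **124**, 3480–3495.

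[5] Cerquetti, A. (2026). On two overlooked stick-breaking constructions of the normalized inverse Gaussian process. arXiv:2606.19306.

[6] Favaro, S., Lijoi, A. and Prünster, I. (2012). On the stick-breaking representation of normalized inverse Gaussian priors. *Biometrika* **99**, 663–674.

[7] Getoor, R. K. (1979). The Brownian escape process. *Ann. Probab.* **7**, 864–867.

[8] Grosswald, E. (1976). The Student $t$-distribution of any degree of freedom is infinitely divisible. *Z. Wahrsch. Verw. Gebiete* **36**, 103–109.

[9] Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. *Z. Wahrsch. Verw. Gebiete* **47**, 13–17.

[10] James, L. F. (2013). Stick-breaking PG$(\alpha,\zeta)$-generalized gamma processes. arXiv:1308.6570.

[11] James, L. F., Lijoi, A. and Prünster, I. (2006). Conjugacy as a distinctive feature of the Dirichlet process. *Scand. J. Statist.* **33**, 105–120.

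[12] James, L. F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* **36**, 76–97.

[13] Lau, J. W. (2013). A conjugate class of random probability measures based on tilting and with its posterior analysis. *Bernoulli* **19**, 2590–2626.

[14] Letac, G. and Mora, M. (1990). Natural real exponential families with cubic variance functions. *Ann. Statist.* **18**, 1–37.

[15] Lijoi, A., Mena, R. H. and Prünster, I. (2005). Hierarchical mixture modeling with normalized inverse-Gaussian priors. *J. Amer. Statist. Assoc.* **100**, 1278–1291.

[16] Pakes, A. G. (1996). A hitting time for Lévy processes, with application to dams and branching processes. *Ann. Fac. Sci. Toulouse Math.* (6) **5**, 521–544.

[17] Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25**, 855–900.

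[18] Pólya, G. (1926). On an integral function of an integral function. *J. London Math. Soc.* **1**, 12–15.

[19] Regazzini, E., Lijoi, A. and Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31**, 560–585.

[20] Sabot, C. and Tarrès, P. (2015). Edge-reinforced random walk, vertex-reinforced jump process and the supersymmetric hyperbolic sigma model. *J. Eur. Math. Soc.* **17**, 2353–2378.

[21] Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, Berlin.

[22] Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, Cambridge.

[23] Widder, D. V. (1941). *The Laplace Transform.* Princeton University Press, Princeton.
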